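\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{exmp}{Example}[section]

\begin{document}

\title{Cascaded Group Testing Without Recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cascaded test is an ordered list of items, and it reports the earliest defective on the list. Mirza, Karamchandani and Balachandran proved that, for fixed $K\ge 3$, an explicit non-adaptive design of $O((\log\log N)^{2^{K-2}-1})$ such tests identifies any set of at most $K$ defectives among $N$ items. We give a two-paragraph proof, which also lowers the exponent to $K-2$. The items are viewed as Boolean functions, and each test sorts them after adding a function of $K-2$ variables. The sorting rule comes from an older probabilistic argument of Hajnal and Spencer, but our design is given by one formula and is verified without recursion, probability or coding theory. A longer variant, based on a greedy code, reaches the optimal order $\Theta(\log\log N)$ for every fixed $K\ge3$. We also include direct proofs of two known lower bounds: $\log_2\log_2N$ tests for $K\ge3$, and $\Omega(K^2)$ tests for $N\ge K^2$.
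\end{abstract}

\section{Introduction}
\textit{Group testing}, which goes back to Dorfman \cite{dorfman}, asks how many pooled tests are needed to locate at most $K$ defectives among $N$ items. A classical test only tells us whether its pool contains a defective, so about $\log_2N$ tests are needed even when $K=1$. See \cite{survey} for a survey.

In the \textit{cascaded} model of Mirza, Karamchandani and Balachandran \cite{mkb}, the pool is ordered and the test names its earliest defective. With adaptivity, the defectives can be extracted one at a time. The real question concerns $T(N,K)$, the least number of \textit{non-adaptive} tests that guarantees exact recovery. (Recovery with a small probability of error is studied in \cite{smallerror}.) The main result of \cite{mkb} is an explicit design showing that, for fixed $K\ge3$,
\begin{equation}\label{Eqn:MKB}
T(N,K)=O\big((\log\log N)^{2^{K-2}-1}\big),
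\end{equation}
and that this is the right order when $K=3$. The design is built by repeatedly passing from $n$ items to $n^2$ items. Its feasibility is checked in three cases, and its size comes from a recurrence in both $N$ and $K$.

The same quantity has an older history. It is the least size of a \textit{$K$-suitable} family of permutations, a notion due to Dushnik \cite{dushnik}. Spencer \cite{spencer} showed that it is $\Theta(\log\log N)$ for fixed $K\ge3$, and attributed the upper bound to Hajnal. This is the simplest earlier proof we know, and \cite[Lemma 5]{scottwood} gives a modern account. It first shows that large \textit{scrambling} families of sets exist, by a random choice, a union bound and an estimate of that bound. It then turns such a family into lexicographic orders. To get an explicit design, as in \cite{mkb}, one must further derandomize the first step or supply a construction such as Alon's \cite{alon}, which rests on error-correcting codes. Related constructions appear in \cite{colbourn} and, for $K=3$, in \cite{cpt}.

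In this note we keep Hajnal's lexicographic orders and remove the search for a scrambling family. If the items are Boolean functions of $r=\lceil\log_2\log_2N\rceil$ variables, it suffices to take one order for \textit{every} function of $K-2$ of the variables. The only fact needed about these functions is that $K-1$ points can be told apart by $K-2$ coordinates. For all $N\ge K\ge3$, this gives an explicit design with
\begin{equation}\label{Eqn:Main}
T(N,K)\le 2^{2^{K-2}}\,\lceil\log_2\log_2N\rceil^{K-2}.
\end{equation}
The bound implies \eqref{Eqn:MKB}, and has a smaller exponent when $K\ge4$. In that range it is weaker than the non-constructive bound of \cite{spencer}, so we also show how a change of domain yields $O(\log\log N)$ tests deterministically for fixed $K$.

The ingredients are classical, and our contribution is the short proof that results from combining them. The fact about coordinates is Bondy's theorem \cite{bondy}, which we prove in passing. Functions of few coordinates underlie Hausdorff's construction of independent families \cite{hausdorff}, and elementary finite constructions of scrambling families go back at least to \cite{ckmz}. The analogue of the $\log\log$ bound for infinite cardinals is in \cite{km,hlrs}. No proof below relies on a cited result.

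Section~\ref{Sec:PF} fixes notation and Section~\ref{Sec:NonAd} characterizes the feasible designs. Section~\ref{Sec:Opt} proves the lower bounds. Section~\ref{Sec:Exp} contains the proof of \eqref{Eqn:Main}, which does not use those bounds, and Section~\ref{Sec:Disc} concludes.

\section{Problem Formulation}
\label{Sec:PF}
Let $V$ be a set of $N$ items, let $1\le K\le N$, and write $[n]=\{1,\dots,n\}$. A \textit{test} is a list of distinct items. If the defective set is $S\subseteq V$, the test \textit{returns} the earliest member of $S$ on the list, or a null symbol if there is none. Observe that a test which returns $v$ on $S$ also returns $v$ on every subset of $S$ containing $v$.

\begin{definition}[Feasible design]
A collection $\mathcal{T}$ of tests is a \textit{feasible design} if any two distinct sets of at most $K$ items give different results in some test of $\mathcal{T}$. The smallest size of a feasible design is $T(N,K)$.
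\end{definition}

\section{Non-Adaptive Setting}
\label{Sec:NonAd}
We begin with the feasibility criterion of \cite[Theorem 1]{mkb}.

\begin{lemma}\label{Lem:Feas}
A design is feasible if and only if, whenever $v\in S\subseteq V$ and $|S|\le K$, one of its tests returns $v$ on $S$.
\end{lemma}
\begin{proof}
If the condition holds, $S$ is recovered as the set of non-null results. If no test returns $v$ on $S$, then $S$ and $S\setminus\{v\}$ give identical results.
\end{proof}

By the observation in Section~\ref{Sec:PF}, it is enough to check sets of size exactly $K$. The condition also survives when we append the missing items to the end of each test, and for permutations of $V$ it is the definition of a $K$-suitable family.

\section{Optimal Testing Design}
\label{Sec:Opt}
Both lower bounds of \cite{mkb} follow directly from Lemma~\ref{Lem:Feas}.

\subsection{Lower Bound in $K$}
The next statement is \cite[Theorem 4]{mkb}. The idea of blocking a test with its first item is used there, and goes back to \cite{dushnik}; see also \cite[Propositions 5 and 6]{chanjedwab}. It can be applied without first putting the design in a systematic form.

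\begin{thm}\label{Thm:Quad}
Let $\alpha,\beta$ be positive integers with $\alpha+\beta=K+1$. If $N\ge\alpha(\beta+1)-1$, then $T(N,K)\ge\alpha\beta$.
\end{thm}
\begin{proof}
Take a design with at most $\alpha\beta-1$ tests. There is a set $S$ of $\alpha$ items none of which begins a test. By pigeonhole, some $v\in S$ is returned on $S$ by at most $\beta-1$ tests. Add the first items of these tests to $S$, obtaining a set of size at most $K$. These tests now return their first items, which differ from $v$, and the other tests still do not return $v$. So the design is not feasible.
\end{proof}

Taking $\alpha=\lfloor(K+1)/2\rfloor$ gives $T(N,K)\ge\lfloor(K+1)^2/4\rfloor$ under the stated condition on $N$, which holds in particular when $N\ge K^2$.

\subsection{Lower Bound in $N$}
The following bound is due to Spencer \cite{spencer}, and it implies \cite[Claim 2]{mkb}. Both papers use the Erd\H{o}s--Szekeres theorem. We use instead the labelling argument familiar from shift graphs and the dimension of complete graphs \cite{fhrt,hm}.

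\begin{thm}\label{Thm:LogLog}
If $N\ge K\ge3$, then $T(N,K)\ge\log_2\log_2N$.
\end{thm}
\begin{proof}
Let $\mathcal{T}$ be feasible. For distinct items $x,y$, let $A(x,y)\subseteq\mathcal{T}$ consist of the tests that return $x$ on $\{x,y\}$, and put $F(x)=\{A(x,y):y\ne x\}$. If $x\ne y$ and $w\ne y$, some test returns $y$ on $\{x,y,w\}$. That test lies in $A(y,w)$ but not in $A(x,y)$. Hence $A(x,y)\in F(x)\setminus F(y)$. The $N$ families $F(x)$ are therefore distinct, and $N\le2^{2^{|\mathcal{T}|}}$.
\end{proof}

\section{Feasible Testing Designs}
\label{Sec:Exp}
One list of all the items handles $K=1$, and adding its reverse handles $K=2$. From now on, let $N\ge K\ge3$ and $r=\lceil\log_2\log_2N\rceil$, so that $r\ge1$ and $N\le2^{2^r}$.

\subsection{A Closed-Form Design for $K\ge3$}
Number the items $0,\dots,N-1$ and write each in binary with $2^r$ bits. Index the bit \textit{positions}, from left to right, by the points $p=(p_1,\dots,p_r)$ of $\{0,1\}^r$ in lexicographic order. A string $x$ of $2^r$ bits is then the same thing as a Boolean function $p\mapsto x(p)$. For any such string $z$, called a \textit{mask}, let $t_z$ be the test that lists all items $x$ in increasing order of $x\oplus z$, where $\oplus$ is bitwise addition modulo $2$.

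\smallskip
\noindent{\bf Design $\mathcal{D}$:} Use the test $t_z$ for every mask of the form
\begin{equation}\label{Eqn:Mask}
z(p)=g(p_{j_1},\dots,p_{j_{K-2}}),
\end{equation}
where $j_1,\dots,j_{K-2}\in[r]$ and $g:\{0,1\}^{K-2}\to\{0,1\}$.

\begin{exmp}
For $N=16$ and $K=3$, the positions are $00,01,10,11$ and the masks are
\[
0000,\quad 1111,\quad 0011,\quad 1100,\quad 0101,\quad 1010.
\]
Suppose the defectives are $0100$, $0110$ and $1001$. The first mask reveals the smallest of them and the second reveals the largest. The mask $0011$, which is $z(p)=p_1$, turns them into $0111$, $0101$ and $1010$, and so reveals the middle one.
\end{exmp}

\begin{thm}\label{Thm:Main}
For all $N\ge K\ge3$, Design $\mathcal{D}$ is feasible and has at most $2^{2^{K-2}}r^{K-2}$ tests.
\end{thm}
\begin{proof}
The bound counts the choices in \eqref{Eqn:Mask}. For feasibility, let $v\in S$ with $|S|\le K$. For each $u\in S\setminus\{v\}$, mark the leftmost position at which $u$ and $v$ differ. This gives a set $P$ of at most $K-1$ positions. If a mask $z$ agrees with $v$ on $P$, then $t_z$ returns $v$ on $S$. Indeed, $v\oplus z$ and $u\oplus z$ first differ at the position marked for $u$, and there $v\oplus z$ has a $0$.

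To find such a mask, start with $P$ as one class. As long as some class has two distinct points, split that class according to a coordinate in which they differ. Each split adds one class, so there are at most $K-2$ splits. Let $j_1,\dots,j_{K-2}$ be the coordinates used, padded arbitrarily if there are fewer. The map $p\mapsto(p_{j_1},\dots,p_{j_{K-2}})$ is one-to-one on $P$, so some $g$ satisfies $g(p_{j_1},\dots,p_{j_{K-2}})=v(p)$ for all $p\in P$. Thus every defective is returned by some test, and Lemma~\ref{Lem:Feas} applies.
\end{proof}

This proves \eqref{Eqn:Main}, and \eqref{Eqn:MKB} follows because $K-2\le2^{K-2}-1$. When $K=3$, the masks are the two constants, the $r$ variables and their complements. Together with Theorem~\ref{Thm:LogLog}, we get for all $N\ge3$
\[
\lceil\log_2\log_2N\rceil\le T(N,3)\le2\lceil\log_2\log_2N\rceil+2.
\]
The design is explicit in a strong sense. Each bit of a mask is given by \eqref{Eqn:Mask}, and the relative order of two items in a test is found with two XORs and one comparison.

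\subsection{The Optimal Order for Fixed $K\ge3$}
The rest of this section is not needed for \eqref{Eqn:MKB}. The exponent in Theorem~\ref{Thm:Main} is the number of coordinates used to separate the points of $P$. If the positions are indexed by words that are far apart, a single coordinate is enough. This use of codes follows Alon \cite{alon}, and Gilbert's greedy code \cite{gilbert} is adequate for it.

\begin{thm}\label{Thm:Opt}
Let $N\ge K\ge3$, $c=\binom{K-1}{2}$ and $q=4^c$. There is a feasible design of at most $2^q r$ tests $t_z$. For fixed $K$, its masks can be computed deterministically in time polynomial in $\log N$.
\end{thm}
\begin{proof}
Call two words in $[q]^r$ \textit{close} if they agree in at least $r/c$ coordinates. Go through $[q]^r$ in lexicographic order, keeping each word that is not close to one already kept. In the end every word is close to a kept word, while each word is close to at most $2^rq^{r-r/c}=q^r/2^r$ words. So at least $2^r$ words are kept. Index the bit positions by the first $2^r$ of them, and use all masks $z(p)=g(p_j)$ with $j\in[r]$ and $g:[q]\to\{0,1\}$. There are at most $2^qr$ such masks, and the time bound holds because $q^r\le q(\log_2N)^{2c}$.

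Given $v\in S$ with $|S|\le K$, define $P$ as in the proof of Theorem~\ref{Thm:Main}. It contains at most $c$ pairs of words, and each pair agrees in fewer than $r/c$ coordinates. Hence some coordinate $j$ takes distinct values on $P$. Choose $g$ with $g(p_j)=v(p)$ for all $p\in P$. As before, the corresponding test returns $v$ on $S$.
\end{proof}

Theorems~\ref{Thm:LogLog} and~\ref{Thm:Opt} recover Spencer's result that $T(N,K)=\Theta(\log\log N)$ for each fixed $K\ge3$.

\section{Discussion}
\label{Sec:Disc}
Each paragraph in the proof of Theorem~\ref{Thm:Main} accounts for one logarithm. A defective is separated from the other defectives by $K-1$ of about $\log_2N$ positions, and those positions are separated from each other by $K-2$ of about $\log_2\log_2N$ coordinates. We have not tried to control the dependence on $K$. The constants in Theorems~\ref{Thm:Main} and~\ref{Thm:Opt} grow much faster than the factor $K2^K$ given by random masks \cite{scottwood}, so these designs are meant for constant $K$. It would be interesting to find masks with a formula as short as \eqref{Eqn:Mask} that give $O(\log\log N)$ tests for each fixed $K\ge4$.

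\end{document}
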